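# How Few Rows Does an Efficient Sanitizer Need? VC Dimensions in Place of Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

A curator holds $n$ records from a finite universe $X$. The curator wishes to publish, once and with differential privacy, a synthetic data set on which every predicate in a class $\mathcal C$ has the right fractional count to within $\alpha$.

Dwork *et al.* (STOC '09) showed how to do this in time polynomial in $|X|$ and $|\mathcal C|$ from only $|\mathcal C|^{o(1)}\log|X|$ records. After many improvements, the best general bound for pure $\varepsilon$-differential privacy is $O(\log|\mathcal C|\log|X|/(\alpha^2\varepsilon))$ records (Fitzsimons; Zou, 2026).

We remove both sizes from the leading term. Let $d$ be the VC dimension of $\mathcal C$ and $d^*$ its dual VC dimension. We prove the following.

1. There is a polynomial-time $\varepsilon$-differentially private sanitizer with synthetic output that needs
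$$O\left(\frac{d\,d^*}{\alpha^2\varepsilon}+\frac{d\log|X|\log\log|X|}{\alpha\varepsilon}\right)$$
records. It uses no public data and assumes nothing about the database.
2. With $(\varepsilon,\delta)$-differential privacy, the first term can be replaced by $d\sqrt{d^*\log(1/\delta)}/(\alpha^2\varepsilon)$.
3. For pure privacy, when $d$ and $d^*$ exceed a constant multiple of $\log(dd^*/\alpha)$, the first term is optimal up to a constant and the second up to the factor $\log\log|X|$. This holds even for inefficient sanitizers with arbitrary output.

**Keywords:** differential privacy, synthetic data, VC dimension, exponential mechanism, chaining.

## 1 Introduction

In non-interactive private data analysis, a curator turns a database $x\in X^n$ into a public object from which analysts estimate, for each "concept" $c:X\to\{0,1\}$ in a class $\mathcal C$, the fraction of rows satisfying $c$. The most convenient such object is a *synthetic database*. We ask how many rows are needed to produce one efficiently.

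Blum, Ligett and Roth [BLR08] proved that about $d\log|X|/(\alpha^3\varepsilon)$ rows suffice, where $d$ is the VC dimension of $\mathcal C$. Their mechanism is not efficient. The main positive result of Dwork, Naor, Reingold, Rothblum and Vadhan [DNR+09, Theorem 4.2] achieves time $\mathrm{poly}(|X|,|\mathcal C|)$, with $2^{O(\sqrt{\log|\mathcal C|})}$ in place of $d$. Private multiplicative weights [HR10, GRU12, HLM12] lowered this factor to $\log|\mathcal C|$ and, for approximate privacy, improved the dependence on accuracy to $1/\alpha^2$. Fitzsimons [Fit26] recently obtained $\log|\mathcal C|\log|X|/(\alpha^2\varepsilon)$ for pure privacy, and Zou [Zou26] did so in polynomial time.

These bounds match known lower bounds for the worst classes of a given size [Har11, BUV14, LT25]. However, they have lost the VC dimension, and $\log|\mathcal C|$ can be as large as $d\log|X|$. They also charge the bit length of a record against the $1/\sqrt n$ term of the error. We show that neither cost is necessary.

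**Pure privacy:** In polynomial time one can achieve error
$$O\left(\sqrt{\frac{d\,d^*}{\varepsilon n}}+\frac{d\log|X|\log\log|X|}{\varepsilon n}\right),$$
where $d^*$ is the dual VC dimension. Since $d\le\log_2|\mathcal C|$ and $d^*\le\log_2|X|$, the first term never exceeds the error in [Fit26, Zou26]. In particular, for $\alpha\le1/\log\log|X|$ we need only $O(d\log|X|/(\alpha^2\varepsilon))$ rows. This makes the theorem of Blum *et al.* efficient and saves a factor $1/\alpha$ in it.

For example, consider halfspaces over records with $D$ attributes of $B$ bits each. Here $d,d^*\le D+1$, $\log_2|X|=DB$, and $\log|\mathcal C|$ is of order $D^2B$. For constant $\varepsilon$, the efficient bound of [Zou26] is $D^3B^2/\alpha^2$ and the inefficient bound of [BLR08] is $D^2B/\alpha^3$. The new bound is $D^2/\alpha^2+D^2B\log(DB)/\alpha$.

**Approximate privacy:** Here the leading term is $d\sqrt{d^*\log(1/\delta)}/(\alpha^2\varepsilon)$. The closest earlier result is by Bassily *et al.* [BCM+20]. They use $\tilde O(d^{3/2}\sqrt{d^*}/\alpha^2)$ private rows, together with $\tilde O(d/\alpha)$ *public* rows from the same distribution that serve to shrink the class and the universe. Haghtalab, Roughgarden and Shetty [HRS20] obtain bounds in terms of $d$ when the data is smooth relative to a known distribution. We need neither assumption.

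**Notation.** We write $c(x)$ for the fractional count of $c$ on $x$. For a measure $p$ on $X$ and a function $f$, we write $p(f)=\sum_z p(z)f(z)$. Concepts are identified with subsets of $X$.

### 1.1 Negative Results for Classes of Given Dimensions

Each of the two terms is forced by a simple class. A random class of $2^d$ concepts on $2^{d^*}$ items can tell apart databases made of about $d/\alpha^2$ distinct items, and each item carries about $d^*$ bits. The class of all sets of size at most $d$ can tell apart databases made of about $d/\alpha$ distinct items, and now each item carries about $\log|X|$ bits. A purely private output identifies only $O(\varepsilon n)$ bits, which gives both bounds. This is the packing method [HT10], and the first example is essentially that of Hardt [Har11].

### 1.2 Positive Results for Privacy-Preserving Synthetic Data

| Source | Privacy | Rows needed, times $\varepsilon$ | Efficient |
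|---|---|---|---|
| [BLR08] | pure | $d\log\lvert X\rvert/\alpha^3$ | no |
| [DNR+09] | approximate | $2^{O(\sqrt{\log\lvert\mathcal C\rvert})}\log\lvert X\rvert/\alpha^3$ | yes |
| [HR10, GRU12] | approximate | $\log\lvert\mathcal C\rvert\sqrt{\log\lvert X\rvert\log(1/\delta)}/\alpha^2$ | yes |
| [Zou26] | pure | $\log\lvert\mathcal C\rvert\log\lvert X\rvert/\alpha^2$ | yes |
| Theorem 4.2 | pure | $dd^*/\alpha^2+d\log\lvert X\rvert\log\log\lvert X\rvert/\alpha$ | yes |
| Theorem 4.2 | approximate | $d\sqrt{d^*\log(1/\delta)}/\alpha^2+d\log\lvert X\rvert\log\log\lvert X\rvert/\alpha$ | yes |

Table 1: Sufficient database sizes at constant failure probability. The first two rows omit further logarithmic factors.

If the distribution of the data were public, we could replace $\mathcal C$ by a small cover with respect to it. The algorithm privately constructs a substitute for that distribution. It uses three tools.

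The first tool finds a *reference distribution* $p$ (Theorem 4.1). We do not ask $p$ to approximate the data. We ask only that certain sets which are light under $p$, and which may depend on $p$, also be light under the data. Whenever this fails, we privately select an offending set and raise its weight. A row pays for a selection only when its own weight goes up, and a probability can grow by a factor of at most $|X|$. This is why $\log|X|$ multiplies $1/\alpha$ and not $1/\alpha^2$. Charging rows only for the sets that contain them goes back to the private set cover algorithm of Gupta *et al.* [GLM+10]. Turning such a one-sided guarantee into pure privacy by subsampling is due to Ghazi *et al.* [GKK+24].

The second tool *rounds* concepts and items together (Lemma B.3). At scale $e^{-i}$ it leaves $e^{O(di)}$ concepts and $e^{O(d^*i)}$ items, and it changes the value of each concept on an $O(e^{-i})$ fraction of the data. Its non-private part combines Haussler's packing bound [Hau95] with the reweighting method of Chazelle and Welzl [CW89]. The first tool makes it work on private data.

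The third tool releases the differences between consecutive roundings (Lemma B.5). These are counts known to be small. We run the selection-only multiplicative weights process of [Fit26], with Zou's smoothing [Zou26], and use the smallness to shorten the run. The costs of the scales then form a convergent series. Chaining was used in private release in [MN12, BBNS19], and better accuracy for small counts was studied in [GGK+25].

## 2 Preliminaries and Definitions

Running times are counted with unit-cost real arithmetic, including exponentials, logarithms and uniform sampling. The class $\mathcal C$ is given as a table.

### 2.1 Privacy Preserving Sanitizers

**Definition 2.1** (Differential Privacy [DMNS06]). An algorithm $A$ is *$(\varepsilon,\delta)$-differentially private* if $\Pr[A(x)\in S]\le e^\varepsilon\Pr[A(x')\in S]+\delta$ for all events $S$ and all $x,x'\in X^n$ differing in one row. The case $\delta=0$ is called *pure*.

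**Definition 2.2** (Utility). A sanitizer has *$(\alpha,\beta)$-utility* if for every $x\in X^n$, with probability at least $1-\beta$, its output gives every $c(x)$, $c\in\mathcal C$, to within $\alpha$.

Our subroutines act on histograms $h\in\mathbb N^X$ of arbitrary total size. Let $\mathbf 1_z$ be the histogram of the single item $z$.

**Definition 2.3** (Insertion Privacy, cf. [GKK+24]). An algorithm $B$ is *$(\varepsilon,\delta)$-insertion-private* if $\Pr[B(h+\mathbf 1_z)\in S]\le e^\varepsilon\Pr[B(h)\in S]+\delta$ for all $h,z,S$. If $\delta=0$, we say that $B$ has *cost* $\varepsilon$.

Costs add under adaptive composition, because likelihood ratios multiply. By conditioning on the first output, an algorithm of cost $\varepsilon_1$ followed by an $(\varepsilon_2,\delta)$-insertion-private one is $(\varepsilon_1+\varepsilon_2,\delta)$-insertion-private. The next claim is a variant of the subsampling argument in [GKK+24].

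**Claim 2.1.** *Let $B$ be $(1,\delta)$-insertion-private and let $\varepsilon\le1$. Form $h$ by taking $\mathrm{Poisson}(\varepsilon/3)$ copies of each row of $x$, independently. Then $B(h)$ is an $(\varepsilon,\delta)$-differentially private function of $x$.*

*Proof.* Let $\rho=\varepsilon/3$ and let $x,x'$ be neighbors. Let $P,P'$ be the probabilities of an event under $x,x'$, and let $Q$ be its probability when the differing row is omitted. Inserting $j$ copies of an item raises $Q$ to at most $e^jQ+\delta(e^j-1)/(e-1)$. Since $\mathbb E e^j=e^{\rho(e-1)}\le e$, we get $P\le e^{\rho(e-1)}Q+\delta$. Considering $j=0$ gives $P'\ge e^{-\rho}Q$. Hence $P\le e^{e\rho}P'+\delta\le e^\varepsilon P'+\delta$. □

**Fact 2.2** ([BS16]). *Consider an adaptive composition of purely private algorithms with fixed parameters $\varepsilon_t$, under any symmetric neighbor relation, and let $v=\frac12\sum_t\varepsilon_t^2$. For every $\delta>0$ the composition is $(v+2\sqrt{v\ln(1/\delta)},\delta)$-differentially private.*

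### 2.2 VC Dimension and Covers

The *VC dimension* of $\mathcal C$ is the largest size of a set of items on which $\mathcal C$ realizes all labelings. The *dual VC dimension* is defined by exchanging items and concepts. Let $d,d^*\ge1$ be integer upper bounds on the two.

A *$\gamma$-cover* with respect to a distribution $p$ is a map $\pi:\mathcal C\to\mathcal C$ such that $p(c\ne\pi c)\le\gamma$ for all $c$.

**Fact 2.3** ([Hau95]). *For $\gamma\le1$, a family of concepts that pairwise disagree on $p$-measure more than $\gamma$ has size at most $e(d+1)(2e/\gamma)^d\le(30/\gamma)^d$.*

Thus greedily choosing a maximal such family gives, deterministically and in polynomial time, a $\gamma$-cover with at most $(30/\gamma)^d$ concepts in its image. All covers below are built this way.

**Fact 2.4** ([Sau72, Ass83]). *We have $|\mathcal C|\le(|X|+1)^d$, and the VC dimension is less than $2^{d^*+1}$.*

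**Fact 2.5** (see [LLS01]). *There is a universal constant $K$ such that, with probability at least $1-\beta$, a sample of at least $K(d+\ln(1/\beta))/\alpha^2$ independent draws from $p$ gives every $p(c)$ to within $\alpha$.*

## 3 Hardness of Sanitizing Small Databases

We first state the lower bound against which the algorithm should be measured. It places no restriction on the running time or on the form of the output. The proof is in Appendix A.

**Theorem 3.1.** *There is a universal constant $\lambda_0$ with the following property. Suppose that $\alpha\le1/\lambda_0$, $\min\{d,d^*\}\ge\lambda_0\ln(dd^*/\alpha)$ and $|X|\ge2^{d^*}$. Then there is a class on $X$, of VC dimension at most $d$ and dual VC dimension at most $d^*$, for which every $(\varepsilon,0)$-differentially private sanitizer with $\varepsilon\le1$ and $(\alpha,1/2)$-utility requires*
$$n\ \ge\ \frac{d}{\lambda_0\varepsilon}\left(\frac{d^*}{\alpha^2}+\frac{\ln|X|}{\alpha}\right).$$

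Some condition relating $\alpha$ to the dimensions is needed. For a fixed class and $\alpha\to0$, adding noise to each count uses only $O(1/\alpha)$ rows.

## 4 Positive Results

We state the first tool and then the main theorem. The proofs are in Appendix B.

For a histogram $h$ and a public number $M$, let $\mu=h/M$. Privacy claims hold for all $h$, and utility claims assume $\mu(X)\le1$.

A *test* is a pair $(g,w)$ consisting of a function $g:X\to[0,\infty)$ and a *price* $w\ge1$. A *$(\tau,b)$-rule* assigns to each distribution $p$ on $X$ a finite list of tests such that
$$\ln p(e^g)\le\min\{1,\tau w\}\ \text{ for each test},\qquad\sum_{(g,w)}e^{-w}\le b.\tag{1}$$
The first condition says that the tests are light under $p$. The following theorem finds a $p$ whose tests are also light under the data.

**Theorem 4.1.** *Let $|X|\ge2$, fix a $(\tau,b)$-rule, and let $T=\lfloor\ln|X|/\tau\rfloor+1$. There is an algorithm of cost $4\ln|X|/(\tau M)$ that outputs a distribution $p$. If $\mu(X)\le1$, then with probability at least $1-2Tb$ every test $(g,w)$ assigned to $p$ satisfies $\mu(g)\le4\tau w$. The algorithm invokes the rule at most $T$ times and takes time polynomial in the total size of the resulting lists.*

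**Main Positive Result.** Suppose we take a cover $\pi$ with respect to $p$ and use the sets $\{c\ne\pi c\}$ as tests. Then Theorem 4.1 yields a cover with respect to the data. But there are $|\mathcal C|$ such tests, so their price is about $\log|\mathcal C|$, the quantity we want to avoid.

Instead we use a sequence of covers whose scales shrink doubly exponentially. Where consecutive covers disagree on $p$-measure about $e^{-2L}$, there are only $e^{O(dL)}$ disagreement sets. Each is light enough that its indicator can be multiplied by $L$. The price per unit of height is therefore $O(d)$ at every scale, and $O(\log\log|X|)$ scales reach the whole class. Once the class has been shrunk in this way, we round it at every scale and release the differences.

**Theorem 4.2.** *Let $\mathcal C$ be a concept class on a universe $X$ with $|X|\ge16$, and let $d,d^*$ be given upper bounds on its VC and dual VC dimensions. Let $\alpha,\beta\in(0,1/2]$, $\varepsilon\in(0,1]$ and $\delta\in[0,1/2]$. Put $\bar d=d+\lceil\ln(1/\beta)\rceil$ and $\bar d^*=d^*+\lceil\ln(1/\beta)\rceil$. There is an $(\varepsilon,\delta)$-differentially private sanitizer with $(\alpha,\beta)$-utility whenever*
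$$n\ \ge\ \lambda\cdot\frac{\bar d}{\varepsilon}\left(\frac{\sqrt{\bar d^*\cdot\min\{\bar d^*,\ln(1/\delta)\}}}{\alpha^2}+\frac{\ln|X|\,\ln\ln|X|}{\alpha}\right).$$
*Here $\lambda$ is a universal constant, and the minimum is $\bar d^*$ when $\delta=0$. The sanitizer runs in time $\mathrm{poly}(|X|,|\mathcal C|,n)$ and outputs a synthetic database of $O(\bar d/\alpha^2)$ rows.*

## 5 Conclusions and Open Problems

In the range of Theorem 3.1, the number of rows needed for pure privacy, as a function of $d$, $d^*$, $|X|$, $\alpha$ and $\varepsilon$, is now known up to a factor $\log\log|X|$ in the $1/\alpha$ term. When in addition $\alpha\le d^*/(\log|X|\log\log|X|)$, it is known up to a constant, and requiring efficiency and synthetic output costs only a constant factor.

We do not know whether the factor $\log\log|X|$ can be removed. Because of it, the pure bounds of [BLR08, Zou26] can still be smaller than ours when $\alpha>1/\log\log|X|$, by at most that factor. The right rate when $\alpha$ is exponentially small in $\min\{d,d^*\}$ is also left open.

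For approximate privacy, the lower bounds of [BUV14, LT25] show that the first term cannot be improved in general, since $d\le\log_2|\mathcal C|$ and $d^*\le\log_2|X|$. We make no such claim for the second term, and at coarse accuracy the bound of [HR10] can be smaller. Can $\log|X|$ be replaced by $\sqrt{\log|X|}$ in that term when $\delta>0$?

## A Hardness Proofs

Say that a class *separates up to size $s_0$* on $U\subseteq X$ if the following holds. For every $1\le s\le s_0$ and all $s$-element sets $S,S'\subseteq U$ with $|S\cap S'|\le s/2$, some concept satisfies $|c\cap S|-|c\cap S'|>4\alpha s$.

**Claim A.1.** *Suppose $\mathcal C$ separates up to size $s_0$ on $U$, where $1\le s_0\le\sqrt{|U|}$ and $|U|$ exceeds a universal constant. Then pure $\varepsilon$-privacy with $\varepsilon\le1$ and $(\alpha,1/2)$-utility requires $n\ge s_0\ln|U|/(7\varepsilon)$.*

*Proof.* Let $s=\min\{n,s_0\}$ and $q=\lfloor|U|/s\rfloor$. Embed $[s]\times[q]$ in $U$, so that words in $[q]^s$ become $s$-element sets. At most $2^sq^{s/2}$ words agree with a given word in more than $s/2$ places. A greedy choice therefore gives at least $(q/4)^{s/2}\ge|U|^{s/6}$ sets with pairwise intersections of size at most $s/2$.

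Turn each set into a database by repeating each of its items $\lfloor n/s\rfloor\ge n/(2s)$ times and filling the remaining rows with one fixed item. Any two of these databases differ by more than $2\alpha$ on some concept, so their sets of accurate outputs are disjoint. By privacy, each of these output sets has probability at least $e^{-\varepsilon n}/2$ on any fixed input. Hence
$$\varepsilon n\ge(s/6)\ln|U|-\ln2\ge(s/7)\ln|U|.$$
This is impossible for $s=n$, so $s=s_0$. □

*Proof of Theorem 3.1.* We give one class for each term. The class with the larger bound proves the theorem. In both cases the conditions on $s_0$ and $|U|$ in Claim A.1 follow from the hypotheses when $\lambda_0$ is large.

**The first term.** Let $|U|=2^{d^*}$, and let $\mathcal C$ consist of $2^d$ independent uniformly random subsets of $U$. There are at most $2^d$ concepts and at most $2^{d^*}+1$ distinguishable items, so both dimensions are as required. Let $s_0=\lfloor d/(4096\alpha^2)\rfloor$.

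Fix $S,S'$ as in the definition, and let $t=|S\setminus S'|\in[s/2,s]$. For a random concept, $|c\cap S|-|c\cap S'|$ is distributed as $Z-t$, where $Z\sim\mathrm{Bin}(2t,1/2)$. For integers $0\le y\le t/4$ we have $\Pr[Z\ge t+y]\ge e^{-8y^2/t}/15$ [MV08, Proposition 7.3.2]. If $t\ge8$, apply this with $y=\lfloor8\alpha t\rfloor+1$. If $t<8$, use the event $Z=2t$. In both cases the concept separates $S$ from $S'$ with probability at least
$$4^{-7}e^{-1024\alpha^2t}\ge4^{-7}e^{-d/4}.$$
So all $2^d$ concepts fail with probability at most $\exp(-4^{-7}e^{0.4d})$. There are at most $s_0|U|^{2s_0}\le\exp(dd^*/\alpha^2)$ pairs. Since $d\ge\lambda_0\ln(dd^*/\alpha)$, some choice of $\mathcal C$ separates all of them. Claim A.1 gives $n=\Omega(dd^*/(\alpha^2\varepsilon))$.

**The second term.** Let $\mathcal C$ consist of all subsets of $X$ of size at most $d$. Its VC dimension is $d$. If items realize all labelings of $t$ concepts, then each of these concepts has at least $2^{t-1}$ elements. So the dual dimension is at most $1+\log_2d\le d^*$.

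Let $U=X$ and $s_0=\lfloor d/(5\alpha)\rfloor$. A largest concept contained in $S\setminus S'$ has at least $\min\{d,s/2\}>4\alpha s$ elements. Claim A.1 gives $n=\Omega(d\ln|X|/(\alpha\varepsilon))$. □

## B Positive Results Details

Throughout this appendix $N=|X|$, and $O(\cdot)$ hides only universal constants.

### B.1 Finding a Reference Distribution

*Proof of Theorem 4.1.* Start with $p$ uniform, and repeat the following instance of the exponential mechanism [MT07].

1. Compute the tests assigned to $p$. Give each test $(g,w)$ the weight $\exp(\mu(g)/\tau-3w)$, and give an extra option, STOP, the weight 1. Draw an option with probability proportional to its weight.
2. If STOP is drawn, output $p$. If $(g,w)$ is drawn, replace $p(z)$ by $p(z)e^{g(z)}/p(e^g)$ for every $z$.
3. If the prices drawn so far sum to more than $\ln N/\tau$, *abort* and output the current $p$.

Prices are at least 1, so there are at most $T$ rounds.

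**Utility.** Call a round *bad* if it draws a test with $\mu(g)\le2\tau w$, or if it draws STOP while some test has $\mu(g)>4\tau w$. The total weight is at least 1, so the first event has probability at most $\sum e^{-w}\le b$. In the second event some test has weight more than $e^w$, so STOP has probability at most $e^{-w}\le b$. Thus with probability at least $1-2Tb$ no round is bad.

Assume this, and let $\Phi=\sum_z\mu(z)\ln(1/p(z))$. It is nonnegative and starts at no more than $\ln N$. Drawing $(g,w)$ lowers it by
$$\mu(g)-\mu(X)\ln p(e^g)\ \ge\ 2\tau w-\tau w=\tau w.$$
So the prices drawn sum to at most $\ln N/\tau$, and the algorithm does not abort. It ends with STOP in a round that is not bad, which is the claimed guarantee.

**Privacy.** Fix any possible sequence of draws, whether or not it aborts. It determines the distributions $p_t$, the lists of tests, the drawn tests $(g_t,w_t)$ and the output $p$, independently of $h$.

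Inserting an item $z$ multiplies the weight of each test by $e^{g(z)/(\tau M)}\ge1$, so no normalizing sum decreases. The probability of the sequence therefore grows by a factor of at most $\exp(\sum_tg_t(z)/(\tau M))$. By the update rule,
$$\sum_tg_t(z)=\ln(Np(z))+\sum_t\ln p_t(e^{g_t}).$$
The first term is at most $\ln N$. By (1) and step 3, the summands of the second term other than the last add up to at most $\ln N$, and the last is at most 1. The total is at most $2\ln N+1\le4\ln N$. □

### B.2 From Large Concept Classes to Small Ones

For the rest of the appendix, replace $d$ by $\min\{d,2^{d^*+1}\}$ and then add $\lceil\ln(1/\beta)\rceil$ to both $d$ and $d^*$. By Fact 2.4 they remain upper bounds on the two dimensions. They are at most $\bar d$ and $\bar d^*$, and
$$e^{-d}\le\beta,\qquad e^{-d^*}\le\beta,\qquad\ln d\le2d^*.\tag{2}$$
Define
$$I=\lceil\ln(1/\alpha)\rceil,\qquad J=\lceil\log_2(2\ln N)\rceil,\qquad\Lambda=I+J.$$
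Then $J=O(\ln\ln N)$, $\Lambda\ge2$, and $e^\Lambda\ge2e^I\ln N\ge2\ln N/\alpha$.

**Lemma B.1.** *An algorithm of cost $O(dJ\ln N/(\alpha M))$ outputs a map $\varphi:\mathcal C\to\mathcal C$ whose image has size at most $e^{6d\Lambda}$. If $\mu(X)\le1$, then with probability at least $1-\beta/10$ we have $\mu(c\ne\varphi c)\le\alpha$ for all $c\in\mathcal C$.*

*Proof.* **The rule.** Let $L_j=2^j\Lambda$ for $0\le j\le J$. Given $p$, let $\varphi_j$ be an $e^{-4L_j}$-cover with respect to $p$ for $j<J$, and let $\varphi_J$ be the identity. The image of $\varphi_j$ has size at most $(30e^{4L_j})^d$. For $j<J$ this is Fact 2.3. For $j=J$ it follows from Fact 2.4, because $L_J\ge2\ln N$.

For each $1\le j\le J$ and each distinct pair $(\varphi_jc,\varphi_{j-1}c)$, include the test
$$g=L_j\cdot\mathbb 1[\varphi_jc\ne\varphi_{j-1}c],\qquad w=16dL_j.$$
Set $\tau=\alpha/(64dJ)$.

**Checking (1).** The support of $g$ has $p$-measure at most $2e^{-4L_{j-1}}=2e^{-2L_j}$. Hence
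$$\ln p(e^g)\le2e^{-L_j}\le2e^{-2\Lambda}\le\alpha/2,$$
while $\tau w=\alpha L_j/(4J)\ge\alpha/2$. Level $j$ has at most $(900e^{6L_j})^d\le e^{8dL_j}$ tests, since $L_j\ge4$. So $\sum e^{-w}\le\sum_{j\ge1}e^{-8dL_j}\le2e^{-16d\Lambda}=:b$.

**The output.** Run Theorem 4.1, and let $\varphi$ be the map $\varphi_0$ belonging to the resulting $p$. Its image has size at most $(30e^{4\Lambda})^d\le e^{6d\Lambda}$. The cost is $256dJ\ln N/(\alpha M)$.

We have $T\le33dJe^\Lambda\le33e^{2d\Lambda}$, so the failure probability is at most $132e^{-14d\Lambda}\le\beta/10$ by (2). On success,
$$\mu(\varphi_jc\ne\varphi_{j-1}c)\le4\tau w/L_j=\alpha/J$$
for all $c$ and $j$. Summing over $j$ gives $\mu(c\ne\varphi c)\le\alpha$. □

### B.3 Rounding the Concepts and the Universe

Let $\mathcal C'=\varphi(\mathcal C)$. A *rounding at level $i\ge1$* consists of

- a map $\pi:\mathcal C'\to\mathcal C'$ whose image has size at most $e^{6di}$, and
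- a set $X'\subseteq X$ of size at most $e^{14d^*i}$, with a distribution $K(z)$ on $X'$ for each $z\in X$.

Its *defect* on a concept $c\in\mathcal C'$ is the function
$$f_c(z)=\Pr_{z'\sim K(z)}\big[c(z)\ne(\pi c)(z')\big].$$
We first round with respect to a known distribution.

**Claim B.2.** *Given $p$, one can deterministically compute, in time $\mathrm{poly}(N,|\mathcal C|,e^i)$, a rounding at level $i$ with $p(f_c)\le4e^{-2i}$ for all $c\in\mathcal C'$.*

*Proof.* Let $\gamma=e^{-2i}$, and let $\pi$ be a $\gamma$-cover of $\mathcal C'$ with respect to $p$. Its image $\mathcal D$ has size $k\le(30/\gamma)^d\le e^{6di}$.

We build maps $\sigma_1,\dots,\sigma_R:X\to X$, where $R=\lceil\ln(2k)/\gamma\rceil$. For $c\in\mathcal D$, write $\ell_t(c)=p\{z:c(z)\ne c(\sigma_tz)\}$. In step $t$, let $\omega_t$ be the distribution on $\mathcal D$ proportional to the weights $\exp(\sum_{j<t}\ell_j(c))$. View items as functions on $\mathcal D$, and let $\sigma_t$ be a $\gamma$-cover of the items with respect to $\omega_t$. By Fact 2.3 for the dual class, its image has size at most $e^{6d^*i}$.

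Averaging the cover property over $z\sim p$ gives $\mathbb E_{c\sim\omega_t}\ell_t(c)\le\gamma$. Since $e^y\le1+(e-1)y$ on $[0,1]$, each step multiplies the total weight by at most $e^{(e-1)\gamma}$. Therefore every $c\in\mathcal D$ satisfies
$$\sum_{t\le R}\ell_t(c)\le\ln k+(e-1)\gamma R\le e\gamma R.$$

Let $K(z)$ be the law of $\sigma_tz$ for uniform $t\in[R]$, and let $X'$ be the union of the images. If $c(z)\ne(\pi c)(z')$, then $c(z)\ne(\pi c)(z)$ or $(\pi c)(z)\ne(\pi c)(z')$. So $p(f_c)\le\gamma+e\gamma\le4\gamma$. Finally, $R\le8di\,e^{2i}\le e^{8d^*i}$ by (2), which gives $|X'|\le e^{14d^*i}$. □

**Lemma B.3.** *An algorithm of cost $O(dJ\ln N/(\alpha M))$ outputs a rounding $(\pi_i,X_i,K_i)$ at each level $i=1,\dots,I$. If $\mu(X)\le1$, then with probability at least $1-\beta/10$ the defects satisfy $\mu(f_{i,c})\le16e^{-i}$ for all $i$ and all $c\in\mathcal C'$.*

*Proof.* Fix $i$. Given $p$, take the rounding of Claim B.2. For each $c\in\mathcal C'$, include the test $g=i\cdot f_c$ with price $w=16d\Lambda$. Set $\tau=4ie^{-i}/w$. By convexity,
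$$p(e^g)\le1+(e^i-1)p(f_c)\le1+4e^{-i}\le e.$$
So $\ln p(e^g)\le\min\{1,\tau w\}$. Also $\sum e^{-w}\le e^{-10d\Lambda}=:b$, so (1) holds.

Run Theorem 4.1 and output the rounding belonging to the resulting $p$. On success, $\mu(f_{i,c})\le4\tau w/i=16e^{-i}$. We have $T\le4d\Lambda e^I\ln N+1\le3e^{2d\Lambda}$. So the failure probability over all levels is at most $6Ie^{-8d\Lambda}\le\beta/10$.

The total cost is
$$\frac{16d\Lambda\ln N}{M}\sum_{i\le I}\frac{e^i}{i}=O\left(\frac{d\Lambda\ln N}{M}\cdot\frac{e^I}{I}\right).$$
This is the stated bound, because $e^I\le e/\alpha$ and $\Lambda/I\le2J$. □

### B.4 Sanitizing Small Counts

The following lemma is Zou's. We include a proof to keep the paper self-contained.

**Lemma B.4** ([Zou26]). *Let $F:\mathbb R\to(0,1]$ be twice differentiable with $(\ln F)''\ge-r^2$, where $r>0$. Let $\theta\in(0,1)$. Let $Z$ be $0$ with probability $1-\theta$, and otherwise have density $(r/2)e^{-r|v|}$. Then $t\mapsto\ln\mathbb EF(t+Z)$ is Lipschitz with constant $r(1+A)$, where $A=\sqrt{2\ln(4/\theta)}$.*

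*Proof.* Rescale so that $r=1$. Let $\psi$ be the convolution of $F$ with $e^{-|v|}/2$, so that $|\psi'|\le\psi$. We claim that $|F'|\le(1+A)F+\theta\psi$.

It suffices to consider a point $t$ where $|F'|/F=1+A+y$ with $y>0$. By symmetry assume $F'(t)>0$. Then $F(t+v)\ge F(t)\exp((1+A+y)v-v^2/2)$, so
$$\psi(t)\ge\frac{F(t)}2\int_0^\infty e^{(A+y)v-v^2/2}\,dv\ge\frac{F(t)}2e^{(A+y)^2/2}\ge\frac{2e^{Ay}}{\theta}F(t).$$
Since $A\ge1$, this gives $\theta\psi(t)\ge yF(t)$ and proves the claim.

Now $G=(1-\theta)F+\theta\psi$ satisfies $|G'|\le(1-\theta)(1+A)F+2\theta\psi\le(1+A)G$. □

**Lemma B.5.** *Let $\mathcal F$ be a family of $k$ Boolean functions on a finite set $Y$, and let $a,u,\xi\in(0,1]$. Put*
$$\ell=\ln\frac{2k}{\xi},\qquad\ell^*=\ln\frac{4|Y|}{\xi},\qquad r=\frac{37\,\ell\sqrt{u\ell^*}}{a^2M}.$$
*There are two algorithms with input $H\in\mathbb R_{\ge0}^Y$ and the following properties. Let $\nu=H/M$. If $\nu(Y)\le1$ and $\nu(f)\le u$ for all $f\in\mathcal F$, then each algorithm estimates all the $\nu(f)$ to within $a$ with probability at least $1-2\xi$. With respect to changes of $H$ of $\ell_1$ norm at most 1:*

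1. *the first algorithm is purely private with parameter $3r\sqrt{\ell^*}$;*
2. *the second is an adaptive composition of purely private steps with $\frac12\sum_t\varepsilon_t^2\le2r^2$.*

*Both run in time $\mathrm{poly}(|Y|,k,1/a,\ell^*)$.*

*Proof.* If $a\ge u$, answer 0 to everything. Otherwise set
$$\zeta=\frac a{6u},\qquad\eta=\frac{6\ell}a,\qquad T=\left\lceil\frac{36u\ell^*}{a^2}\right\rceil\le\frac{37u\ell^*}{a^2}.$$
Note that $T\eta^2/M^2\le r^2$.

Add to $Y$ a dummy point on which all $f\in\mathcal F$ vanish, and let $p_1$ be uniform on the enlarged set. In round $t=1,\dots,T$, draw $q_t\in\{\pm f:f\in\mathcal F\}$ with probability proportional to $e^{\eta s_t(q)}$, where $s_t(q)=\nu(q)-p_t(q)$. Then set $p_{t+1}\propto p_te^{\zeta q_t}$. Answer using the average of $p_1,\dots,p_T$. This is the second algorithm.

The first algorithm is the same, except that it begins by adding to each coordinate of $H$ an independent copy of the variable $Z$ of Lemma B.4, with $\theta=\xi/|Y|$.

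**Utility.** With probability at least $1-\xi$ no coordinate is changed, so it suffices to show that the second algorithm fails with probability at most $\xi$. Complete $\nu$ to a distribution by placing the missing mass on the dummy point. Let $E_t=\max_qs_t(q)$. Let $\bar E$ and $\bar s$ be the averages over $t$ of $E_t$ and $s_t(q_t)$. The error of the output is at most $\bar E$.

If $q_t=\pm f$, then $p_t(q_t^2)=p_t(f)\le u+E_t$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we get
$$\mathrm{KL}(\nu\|p_t)-\mathrm{KL}(\nu\|p_{t+1})=\zeta\nu(q_t)-\ln p_t(e^{\zeta q_t})\ge\zeta s_t(q_t)-\zeta^2(u+E_t).$$
Since $\mathrm{KL}(\nu\|p_1)\le\ell^*$, summing gives
$$\bar s\le\frac{\ell^*}{\zeta T}+\zeta u+\zeta\bar E\le\frac a3+\frac{\bar E}6.$$

The normalizing sum in round $t$ is at least $e^{\eta E_t}$, so $\mathbb E\,e^{\eta(E_t-s_t(q_t))}\le2k$. By convexity, $\mathbb E\,e^{\eta(\bar E-\bar s)}\le2k$. By Markov's inequality, $\bar E-\bar s\le\ell/\eta=a/6$ except with probability $\xi$. In that case $5\bar E/6\le a/2$, so $\bar E\le a$.

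**Differential Privacy.** A change of $H$ of norm at most 1 changes each score by at most $1/M$. So each draw is purely private with parameter $2\eta/M$, which proves (2).

For (1), fix a sequence $q_1,\dots,q_T$. It determines all the $p_t$. Let $F(H)$ be its probability under the second algorithm, which is defined and smooth for all $H\in\mathbb R^Y$. For each $y\in Y$,
$$\frac{\partial^2\ln F}{\partial H_y^2}=-\frac{\eta^2}{M^2}\sum_t\mathrm{Var}_t[q(y)]\ge-r^2,$$
where $\mathrm{Var}_t$ is the variance over the draw in round $t$.

Condition on the noise in the other coordinates and apply Lemma B.4. Changing $H_y$ by $v$ changes the probability of the sequence under the first algorithm by a factor of at most $\exp(r(1+\sqrt{2\ell^*})|v|)\le\exp(3r\sqrt{\ell^*}|v|)$. This bound survives averaging over the other noise. Changing one coordinate at a time proves (1). □

### B.5 An Efficient Sanitizer for Classes of Given Dimensions

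*Proof of Theorem 4.2.* We obtain error $O(\alpha)$. Dividing $\alpha$ by a constant then proves the theorem.

**Construction.** Let $m=\varepsilon n/3$ and $M=2m$.

1. Form $h$ by taking $\mathrm{Poisson}(\varepsilon/3)$ copies of each row, and let $\mu=h/M$.
2. Run Lemma B.1 to obtain $\varphi$ and $\mathcal C'$. Run Lemma B.3 to obtain $(\pi_i,X_i,K_i)$ for $1\le i\le I$. For level 0, let $X_0$ be a single item, let each $K_0(z)$ be the point mass on it, and let $\pi_0c$ be the zero function.
3. For $1\le i\le I$, let $Y_i=X_i\times X_{i-1}$, and let
$$H_i=\sum_zh_z\,K_i(z)\otimes K_{i-1}(z),\qquad\nu_i=H_i/M.$$
For $c\in\mathcal C'$, let $q^+_{i,c}$ and $q^-_{i,c}$ be the positive and negative parts of the function
$$(z',z'')\mapsto(\pi_ic)(z')-(\pi_{i-1}c)(z'').$$
Let $\mathcal F_i$ be the set of distinct Boolean functions so obtained. Run Lemma B.5 on $H_i$ and $\mathcal F_i$ with
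$$u_i=\min\{1,60e^{-i}\},\qquad a_i=\alpha e^{-i/8},\qquad\xi_i=\beta e^{-i}/10.$$
Use the second algorithm if $\ln(1/\delta)<d^*$, and the first otherwise. Call the estimates $\hat\nu_i$.
4. For $c\in\mathcal C$, set
$$v_c=2\sum_{i=1}^I\left(\hat\nu_i(q^+_{i,\varphi c})-\hat\nu_i(q^-_{i,\varphi c})\right).$$
5. Convert these answers to synthetic data as in [DNR+09, Theorem C.2]. Round each $v_c$ to a multiple of $1/\lceil1/\alpha\rceil$. By linear programming, find a distribution $y$ on $X$ minimizing $\max_c|y(c)-v_c|$. Output $O(d/\alpha^2)$ independent samples from $y$.

**Utility.** The size $s$ of $h$ is $\mathrm{Poisson}(m)$, and given $s$, the histogram consists of $s$ independent uniform rows of $x$. By the hypothesis on $n$, the mean $m$ is at least a large constant times $d/\alpha^2$. The Poisson tail bound gives $|s-m|\le\alpha m$ except with probability $2e^{-\alpha^2m/3}\le\beta/10$. Together with Fact 2.5, this shows that except with probability $\beta/5$,
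$$\mu(X)\le1\qquad\text{and}\qquad|2\mu(c)-c(x)|\le2\alpha\ \text{ for all }c\in\mathcal C.\tag{3}$$
Assume (3) and the conclusions of Lemmas B.1 and B.3. The two lemmas fail with total probability at most $\beta/5$.

We check the promise of Lemma B.5. First, $\nu_i(Y_i)=\mu(X)\le1$, which settles the case $i=1$ because $u_1=1$. Now let $i\ge2$. If $(\pi_ic)(z')\ne(\pi_{i-1}c)(z'')$, then one of these two values differs from $c(z)$. Hence
$$\nu_i(q^\pm_{i,c})\le\mu(f_{i,c})+\mu(f_{i-1,c})\le16(1+e)e^{-i}\le60e^{-i}.$$
So all estimates at all levels $i$ are within $a_i$, except with probability $\sum_i2\xi_i\le\beta/5$.

For $c\in\mathcal C'$, the true values telescope:
$$\sum_{i=1}^I\left(\nu_i(q^+_{i,c})-\nu_i(q^-_{i,c})\right)=\sum_z\mu(z)\,\mathbb E_{z'\sim K_I(z)}(\pi_Ic)(z').$$
The right side is within $\mu(f_{I,c})\le16\alpha$ of $\mu(c)$. The estimation errors add up to at most $2\sum_ia_i\le16\alpha$. Replacing $c\in\mathcal C$ by $\varphi c$ changes $\mu(c)$ by at most $\alpha$. With (3), this gives $|v_c-c(x)|\le68\alpha$ for all $c\in\mathcal C$.

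The empirical distribution of $x$ is feasible in step 5, so $y$ has error $O(\alpha)$. By Fact 2.5 the output does too, except with probability $\beta/10$. The total failure probability is less than $\beta$.

**Differential Privacy.** By Claim 2.1 it suffices to show that steps 2 and 3 together are $(1,\delta)$-insertion-private. Steps 4 and 5 do not access the data.

Step 2 has cost $O(dJ\ln N/(\alpha M))$. By the second term in the bound on $n$, this is at most $1/2$.

Fix any output of step 2, successful or not. Inserting an item adds a probability vector to each $H_i$, which is a change of $\ell_1$ norm 1. The size bounds on roundings hold for every output. A function in $\mathcal F_i$ is determined by a sign and the pair $(\pi_ic,\pi_{i-1}c)$, so $|\mathcal F_i|\le2e^{12di}$. Also $|Y_i|\le e^{28d^*i}$. By (2), the parameters of Lemma B.5 at level $i$ satisfy $\ell_i=O(di)$ and $\ell_i^*=O(d^*i)$. Since $\sqrt{u_i}/a_i^2=O(e^{-i/4}/\alpha^2)$, we get
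$$r_i=O\left(\frac{d\sqrt{d^*}}{\alpha^2M}\cdot i^{3/2}e^{-i/4}\right).$$

If the first algorithm is used, step 3 has cost
$$\sum_i3r_i\sqrt{\ell_i^*}=O\left(\frac{dd^*}{\alpha^2M}\sum_{i\ge1}i^2e^{-i/4}\right)=O\left(\frac{dd^*}{\alpha^2M}\right).$$
By the first term in the bound on $n$, this is at most $1/2$.

If the second algorithm is used, apply Fact 2.2 to all of its draws at all levels. Here $v\le2\sum_ir_i^2=O(d^2d^*/(\alpha^4M^2))$. The first term in the bound on $n$ makes $M$ at least a large constant times $d\sqrt{d^*\ln(1/\delta)}/\alpha^2$. Hence $v+2\sqrt{v\ln(1/\delta)}\le1/2$, and step 3 is $(1/2,\delta)$-insertion-private.

In both cases steps 2 and 3 compose to a $(1,\delta)$-insertion-private algorithm.

**Running Time.** The algorithm makes $I+1$ calls to Theorem 4.1, each with $\mathrm{poly}(d,\ln N,1/\alpha)$ rounds. Each round computes covers and roundings in time $\mathrm{poly}(N,|\mathcal C|,1/\alpha)$. It then makes $I$ calls to Lemma B.5, with $|Y_i|\le N^2$, $|\mathcal F_i|\le2|\mathcal C|$ and $1/a_i=\mathrm{poly}(1/\alpha)$, and solves one linear program of polynomial size. The hypothesis on $n$ implies that $d$, $1/\alpha$ and $\ln(1/\beta)$ are at most $n$. So the total time is $\mathrm{poly}(|X|,|\mathcal C|,n)$. □
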